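# The Price of Permanent Splits in Region-Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive region-based active learning grows a partition of the input space by successive splits, none of which is ever withdrawn, and fits one predictor per region. We determine what this permanence costs. For hyperplane splits in $\mathbb R^D$, a learner can match the best $K$-region tree for every $K$, to any fixed accuracy, with $K^{a+o(1)}$ labels and $K^{b+o(1)}$ regions if and only if

$$b\ \ge\ \min_{1\le r\le a}\ \sum_{i=0}^{D-1} r^{1-i}.$$

Thus a nearly linear number of labels forces about $K^D$ regions, while about $K^2$ labels and $K^4$ regions suffice in every dimension. An on-line algorithm attains the bound, and neither arbitrary label queries nor knowledge of the input distribution can improve it. For axis-aligned splits, the same formula is exact in the plane, at $a=1$, and in the limit of large dimension.

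## 1. Introduction

When a hypothesis set is too simple for a task, a natural remedy is to cut the input space into regions and use a separate hypothesis in each. The right number of regions is seldom known in advance, and it increases as labels accumulate. It is therefore common to grow the partition, starting from one region and splitting further when the data allow.

The ARBAL algorithm of Cortes et al. (2020) brings this idea to active learning, building on importance weighting (Beygelzimer et al., 2009) and on earlier work with a given partition (Cortes et al., 2019). It makes a split when the best-in-class error drops by at least $\gamma$, and it never reconsiders one. With $K$ regions, its error approaches a value no larger than $R^*-\gamma(K-1)$, where $R^*$ is the best error without splitting. This guarantee makes no comparison with the *best* tree with $K$ regions.

Such a comparison meets an obstacle that does not depend on the splitting criterion. The best trees of different sizes need not refine one another, so a split that is indispensable at one size may be useless at the next. Can a single growing partition keep up with the best tree of every size? How many extra regions does it need? Can additional labels reduce that number?

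Existing results do not answer these questions. Label complexity bounds, for general classes (Hanneke, 2025) or for trees (Soltani Moakhar et al., 2026), concern one class fixed in advance. Guarantees for empirically optimal trees (Xu et al., 2026) allow a new tree for each size. Analyses of top-down induction (Kearns & Mansour, 1999; Blanc et al., 2020) study particular greedy rules under assumptions on the distribution. Streaming methods either keep their splits (Domingos & Hulten, 2000) or restructure the tree (Utgoff, 1989), and nested sequences of trees appear in work on interpretability (Bertsimas et al., 2019). We know of no earlier bound on the trade-off between labels and regions that nesting imposes.

The closest work is in clustering, where nested solutions lose only a constant factor in cost (Mettu & Plaxton, 2003; Dasgupta & Long, 2005; Arutyunova & Röglin, 2022). Chrobak et al. (2008) showed that a nested family of facility sets can match the best $k$ medians using $4k$ facilities, or $ek$ in expectation, by an equivalence with *online bidding*. We borrow two ideas from them: bids that grow geometrically, and hard instances in which matching one level requires buying that level or a higher one. The outcome for trees is different. Sizes multiply, so the bidding takes place in the exponent. Only the $D$ largest bids are paid, the label budget limits how far ahead one can bid, and randomization does not help.

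Our main result (Theorem 6) is the exact trade-off for hyperplane splits, in every dimension and for every finite hypothesis set and bounded loss satisfying a mild nondegeneracy condition. With about $K^a$ labels, the optimal number of regions is about $K^{\beta_D(a)}$, where

$$\beta_D(a)=\min_{1\le r\le a}\psi_D(r),\qquad \psi_D(r)=\sum_{i=0}^{D-1}r^{1-i}.$$

| $\beta_D(a)$ | $D=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $D\to\infty$ |
|---|---|---|---|---|---|---|---|
| $a=1$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
| $a=5/4$ | 1 | 2 | 3 | 3.69 | 4.20 | 4.61 | 6.25 |
| $a\ge2$ | 1 | 2 | 3 | 3.61 | 3.83 | 3.93 | 4 |

A learner allowed to rebuild its tree has exponent 1 throughout this table. With permanent splits, extra labels do not help up to dimension three. From dimension four on they reduce the exponent, and a quadratic number keeps it below 4.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 gives its guarantee and the lower bounds, including those for axis-aligned splits. The proofs are in the appendices.

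## 2. Learning scenario

Let $\mathcal X=\mathbb R^D$ and $\mathcal Y=\{-1,+1\}$. Let $\mathcal H$ be a finite set of hypotheses and $\ell$ a loss with values in $[0,1]$. For a distribution $\mathcal D$ over $\mathcal X\times\mathcal Y$, write $R(h)=\mathbb E[\ell(h(x),y)]$.

A *split* replaces a region $C$ by $C\cap\{u\cdot x\le c\}$ and $C\cap\{u\cdot x>c\}$. The direction $u$ is any nonzero vector in the *oblique* model and a coordinate vector in the *axis-aligned* model. Cortes et al. (2020) allow both and work mainly with the second. A *tree predictor* consists of a partition obtained from $\mathcal X$ by splits, with one element of $\mathcal H$ for each region. We denote by $R_K^*$ the infimum of $R$ over tree predictors with at most $K$ regions.

A *growing learner* starts from the single region $\mathcal X$ and works in stages $K=1,2,\dots$. In stage $K$ it may request labels and split its current regions. It then announces a tree predictor $\hat h_K$ on its current partition. Only the splits are permanent: the hypotheses can be changed freely, using the labels from all regions.

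**Definition.** Let $a\ge1$. The pair $(a,b)$ is *achievable* if, for all $\epsilon,\eta>0$, there are a possibly randomized growing learner and a constant $c$ such that, for every $\mathcal D$ and every $K$, at the end of stage $K$:

1. the expected number of labels requested so far is at most $cK^{a+\eta}$;
2. the expected number of regions is at most $cK^{b+\eta}$;
3. $\mathbb E[R(\hat h_K)]\le R_K^*+\epsilon$.

For $a=\infty$, we drop the first condition and reveal $\mathcal D$ to the learner. We write $b^*(a)$ for the least $b$ such that $(a,b)$ is achievable.

Our algorithm works on-line: it sees i.i.d. points and decides at once whether to request each label. Our lower bounds hold even for a learner that knows the marginal distribution of $x$ and can draw a label at any point of its support. They use only that the partitions are nested and that each $\hat h_K$ respects its own budgets. They therefore also cover two-phase schemes in which the desired size only tells the split phase when to stop.

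A lower bound needs a loss under which the choice of hypothesis matters. We call $(\mathcal H,\ell)$ *nondegenerate* if there are a cube $B$, hypotheses $h_{+1},h_{-1}\in\mathcal H$, a number $\mu>0$, and label distributions $\nu_{x,\xi}$, measurable in $x\in B$ for $\xi=\pm1$, with the following property. At the point $x$ with $y\sim\nu_{x,\xi}$, the expected loss of $h_{-\xi}$ exceeds that of $h_\xi$ by exactly $\mu$, and that of every other hypothesis exceeds it by at least $\mu$.

The two constant classifiers with the zero-one loss are nondegenerate. So is any finite set of two or more distinct linear predictors with the rescaled logistic loss, which is the experimental setting of Cortes et al. (2020). We verify this in Appendix A.

## 3. Algorithm

The algorithm, GRAFT, alternates between fitting a tree larger than currently needed and copying its splits into the existing partition. A parameter $r\ge1$ controls how far it looks ahead. For $\epsilon,\delta\in(0,1)$, let

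$$\sigma_n=(D+1)\log(n+1)+\log(8|\mathcal H|/\delta),$$

and let $T(\kappa)$ be the least integer $n$ with $n\ge 50\kappa\sigma_n/\epsilon^2$.

> **Algorithm 1.** GRAFT$(\mathcal H,r,\epsilon,\delta)$
>
> Set $\mathcal P=\{\mathcal X\}$, $\kappa_0=0$ and $\kappa_1=1$. For $j=1,2,\dots$:
>
> 1. Read the stream up to round $n=T(\kappa_j)$. In round $t$, set $p_t=\max_{h,h'\in\mathcal H,\,y\in\mathcal Y}\,[\ell(h(x_t),y)-\ell(h'(x_t),y)]$, draw $Q_t\sim\mathrm{Bernoulli}(p_t)$, and request $y_t$ if $Q_t=1$.
> 2. *(Fit.)* Among tree predictors $F$ with at most $\kappa_j$ regions, let $F_j$ minimize $\sum_{t\le n:\,Q_t=1}\ell(F(x_t),y_t)/p_t$.
> 3. *(Graft.)* Inside every region of $\mathcal P$, perform the splits of $F_j$, omitting those that leave one side empty.
> 4. Give each region the hypothesis that $F_j$ uses there. Announce this predictor at all stages $K$ with $\kappa_{j-1}<K\le\kappa_j$.
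> 5. Set $\kappa_{j+1}=\lfloor2\kappa_j^{\,r}\rfloor$.

### 3.1 Fit phase

Labels are requested by the importance-weighted rule that ARBAL uses while splitting. A standard uniform convergence argument gives the following guarantee.

**Lemma 1.** *With probability at least $1-\delta$, we have $R(F_j)\le R^*_{\kappa_j}+\epsilon$ for all $j$.*

If old splits could be discarded, announcing $F_j$ on its own partition with $r=1$ would achieve $a=b=1$. The fit step is an exact minimization, and we make no claim about its computational cost.

### 3.2 Graft phase

After $j$ grafts, $\mathcal P$ is the common refinement of the partitions of $F_1,\dots,F_j$. Sizes can multiply: grafting $k'$ horizontal strips onto $k$ vertical strips gives $kk'$ regions. However, at most $D$ sizes multiply at a time.

**Lemma 2.** *Consider $j$ partitions of $\mathbb R^D$ into convex sets, with at most $\kappa_1,\dots,\kappa_j$ parts. The number of nonempty parts of their common refinement is at most*

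$$\sum_{J\subseteq[j],\ 1\le|J|\le D}\ \prod_{i\in J}\kappa_i .$$

At stage $K$, the newest tree has size at most about $K^r$, and its predecessors have sizes at most $K,K^{1/r},K^{1/r^2},\dots$. The product of the first $D$ of these numbers is $K^{\psi_D(r)}$. A larger $r$ makes the newest tree more expensive, in both labels and regions, but leaves less behind from earlier trees.

## 4. Theoretical analysis

### 4.1 Guarantees for GRAFT

**Theorem 3.** *With probability at least $1-\delta$, GRAFT satisfies $R(\hat h_K)\le R_K^*+\epsilon$ for all $K$. At the end of stage $K$, the number of rounds, and hence of labels, is always at most*

$$T(2K^r)=O\!\left(\frac{K^r}{\epsilon^2}\Big[D\log\frac{2DK^r}{\epsilon}+\log\frac{|\mathcal H|}{\delta}\Big]\right),$$

*and the number of regions is at most $2^{D+2}K^{\psi_D(r)}$. If $r>1$, it is also at most $2K^{r^2/(r-1)}$. Consequently $b^*(a)\le\beta_D(a)$ in both models.*

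In particular, $r=2$ gives at most $2K^4$ regions in any dimension.

### 4.2 Lower bound for oblique splits

A general learner has options that GRAFT does not use. It can approximate a tree instead of copying it, copy only part of one, follow different schedules in different places, or look for splits that serve several sizes at once. The next result, which is the main step of the paper, shows that it must still follow a schedule of whole grafts around some point.

**Proposition 4.** *Let $(\mathcal H,\ell)$ be nondegenerate and let $(a,b)$ be achievable, with $1\le a\le\infty$. Fix numbers $0<s_1<\dots<s_M$ and directions $u_1,\dots,u_M$ allowed by the model. Then there is a map $\phi:[M]\to[M]$ such that, for every $j$:*

*(i) $s_j\le s_{\phi(j)}\le a\,s_j$;*

*(ii) $\sum_{i\in J}s_i\le b\,s_j$ for every set $J\subseteq\{\phi(1),\dots,\phi(j)\}$ such that $(u_i)_{i\in J}$ is linearly independent.*

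The proof cuts a cube, for each *level* $j$, into about $N^{s_j}$ parallel slabs with normal $u_j$, and gives the slabs random signs. The conditional mean of the label is built from these signs by a doubling martingale, whose sign after step $j$ is exactly the sign at level $j$. Each level thus makes all the earlier ones useless.

To match level $j$, most regions must be nearly as thin as the slabs of some level $\phi(j)\ge j$. Levels with many more slabs than there are labels cannot be used, which gives (i). Subregions of a thin region remain thin, and a region that is thin in independent directions has small volume, which gives (ii).

What remains is a bidding problem. Its solution is an instance of the optimality of geometric strategies, familiar from search games (Gal, 1980).

**Lemma 5.** *Let $\rho>1$ and $\Gamma>0$. Suppose that, for arbitrarily large $n$, there are numbers $0<z_1\le\dots\le z_n$ with $z_{m+1}\le\rho z_m$ for $m<n$ and*

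$$\sum_{i=0}^{D-1}z_{m+1-i}\le\Gamma z_m\qquad\text{for } D\le m<n .$$

*Then $\Gamma\ge\beta_D(\rho)$.*

Applying both results with directions in general position gives the exact trade-off.

**Theorem 6.** *For oblique splits, every nondegenerate $(\mathcal H,\ell)$, every $D\ge1$ and every $a\in[1,\infty]$,*

$$b^*(a)=\beta_D(a).$$

The function $\psi_D$ is convex, with derivative

$$\psi_D'(r)=1-\sum_{i=1}^{D-2}i\,r^{-i-1}.\tag{1}$$

Its minimum over $r\ge1$ is therefore at $r=1$ when $D\le3$, and in $(1,2)$ when $D\ge4$. This explains the change at dimension four. It also shows that revealing the whole distribution gives no better exponent than about $K^2$ labels. As $D\to\infty$, $\beta_D(a)$ increases to $a^2/(a-1)$ for $1<a\le2$, and to $4$ for $a\ge2$.

### 4.3 Lower bound for axis-aligned splits

With only $D$ directions available, the levels must reuse them. The formula is still exact in two cases, and asymptotically exact in the dimension.

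**Theorem 7.** *For axis-aligned splits and nondegenerate $(\mathcal H,\ell)$:*

*(a) $b^*(1)=D$;*

*(b) if $D\le2$, then $b^*(a)=D$ for all $a\in[1,\infty]$;*

*(c) for each fixed $a\in(1,\infty]$, as $D\to\infty$,*

$$\beta_D(a)-O\Big(\frac{\log D}{D}\Big)\ \le\ b^*(a)\ \le\ \beta_D(a).$$

### 4.4 Robustness

In clustering, accepting a constant factor in cost removes the need for extra clusters. For trees it does not remove the lower bounds, and neither does an occasional restart.

**Proposition 8.** *(a) Consider the two constant classifiers with the zero-one loss, and fix $\Lambda\ge1$. The lower bounds of Theorems 6 and 7 for $a=\infty$ still hold if labels are deterministic and the learner need only satisfy $\mathbb E[R(\hat h_K)]\le\Lambda R_K^*+\epsilon$.*

*(b) For any fixed $L$, Theorem 6 still holds if the learner may discard its partition and start again up to $L$ times.*

## 5. Conclusion

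Never withdrawing a split has a polynomial cost in every dimension above one, whatever the splitting criterion. For hyperplane splits we determined this cost exactly, together with the extent to which additional labels reduce it.

Two questions remain open. For axis-aligned splits with fixed $D\ge3$ and $a>1$, our upper and lower bounds do not coincide. Also, the accuracy $\epsilon$ in our lower bounds is independent of $K$ but very small, and we have not determined the optimal exponent at a given $\epsilon$.

## Appendix A. Standard tools and nondegenerate losses

We write $|C|$ for the volume of a set $C\subseteq\mathbb R^D$. We use the following classical facts.

- **Helly's theorem.** If finitely many convex sets in $\mathbb R^D$ have empty intersection, then some subfamily of at most $D+1$ of them has empty intersection.
- **Inscribed polytopes** (Macbeath, 1951). For every $\zeta>0$ there is $m=m(D,\zeta)$ such that every convex body $C\subset\mathbb R^D$ contains a polytope with at most $m$ vertices and volume at least $(1-\zeta)|C|$.
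- **Massart's lemma** (see Mohri et al., 2018). For independent uniform signs $\xi_i$ and $G$ vectors $\alpha$ of Euclidean norm at most $L$, we have $\mathbb E\max_\alpha|\sum_i\xi_i\alpha_i|\le L\sqrt{2\log(2G)}$.

**The logistic loss.** Suppose $\mathcal H$ has at least two elements, all continuous at a point $x_0$ where their values are pairwise distinct. Distinct linear predictors admit such a point. Choose $h_{-1}(x_0)<h_{+1}(x_0)$ consecutive among these values, and let $\ell_\theta(z)=\theta\ell(z,+1)+(1-\theta)\ell(z,-1)$. The difference

$$d(\theta,x)=\ell_\theta(h_{-1}(x))-\ell_\theta(h_{+1}(x))$$

is affine in $\theta$, and $d(0,x_0)<0<d(1,x_0)$. Let $\theta_0\in(0,1)$ be its zero at $x_0$.

By strict convexity of $\ell_{\theta_0}$, every other hypothesis is strictly worse than both $h_{\pm1}$ at $(\theta_0,x_0)$, and hence in a neighborhood of that pair. For small $\mu$ and $x$ in a small cube around $x_0$, the solution $\theta$ of $d(\theta,x)=\xi\mu$ stays in this neighborhood. Letting $\nu_{x,\xi}$ give probability $\theta$ to the label $+1$ proves nondegeneracy.

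## Appendix B. Proofs of the upper bound

**Proof of Lemma 1.** For a tree predictor $F$, let

$$Z_t(F)=\frac{Q_t}{p_t}\Big[\ell(F(x_t),y_t)-\min_{h\in\mathcal H}\ell(h(x_t),y_t)\Big],$$

with $Z_t(F)=0$ if $p_t=0$. The bracket lies in $[0,p_t]$. The $Z_t(F)$ are therefore i.i.d. in $[0,1]$, with mean $R(F)$ minus a constant independent of $F$. For $n=T(\kappa_j)$, the predictor $F_j$ minimizes $\sum_{t\le n}Z_t(F)$.

There are at most $4^{\kappa_j}$ binary tree shapes with at most $\kappa_j$ leaves. By Sauer's lemma, a split divides $n$ points in at most $(n+1)^{D+1}$ ways. Hence the number $G$ of vectors $(Z_t(F))_{t\le n}$ on any sample satisfies $\log(2G)\le\kappa_j\sigma_n$. Since $j\le\kappa_j$, we also have $\log(2^j/\delta)\le\kappa_j\sigma_n$.

Symmetrization, Massart's lemma and McDiarmid's inequality now give, with probability at least $1-2^{-j}\delta$,

$$\sup_F\Big|\frac1n\sum_{t\le n}Z_t(F)-\mathbb E Z_1(F)\Big|\le\Big(2\sqrt2+\frac1{\sqrt2}\Big)\sqrt{\frac{\kappa_j\sigma_n}{n}}\le\frac\epsilon2 .$$

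On this event $R(F_j)\le R^*_{\kappa_j}+\epsilon$. A union bound over $j$ completes the proof. ∎

**Proof of Lemma 2.** We use the lexicographic minimum argument from the proof of the fractional Helly theorem (Matoušek, 2002). Call a tuple, consisting of one part from each partition, *occupied* if its members intersect. Pick a point in the intersection of each occupied tuple, and replace every part by the convex hull of the picked points it contains. The parts are now compact, parts of the same partition remain disjoint, and the same tuples are occupied.

Let $z$ be the lexicographically least point in the intersection of an occupied tuple. The set $S$ of points lexicographically smaller than $z$ is convex, nonempty, and disjoint from that intersection. By Helly's theorem, some family of at most $D+1$ sets, taken among $S$ and the members of the tuple, has empty intersection. This family includes $S$, because all the other sets contain $z$.

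Thus $z$ is the least point in the intersection of a subtuple with between $1$ and $D$ members. Distinct occupied tuples have distinct points $z$, so they yield distinct subtuples. The stated sum bounds the number of subtuples. ∎

**Proof of Theorem 3.** Let $\kappa_{j-1}<K\le\kappa_j$. Then $\hat h_K=F_j$ as a function and $R^*_{\kappa_j}\le R_K^*$, so the error bound follows from Lemma 1. Since $\max\{2\kappa_i,\kappa_i^r\}\le\kappa_{i+1}\le2\kappa_i^r$ for $i\ge1$, we have

$$\kappa_j\le2K^r,\qquad\kappa_{j-l}\le K^{r^{1-l}}\quad(1\le l<j),\qquad\sum_{i\le m}\kappa_i\le2\kappa_m .$$

The first inequality bounds the number of rounds. In Lemma 2, the sets $J$ of size $m\le\min\{D,j\}$ contribute at most

$$\prod_{l=0}^{m-1}\ \sum_{i\le j-l}\kappa_i\ \le\ 2^m\prod_{l=0}^{m-1}\kappa_{j-l}\ \le\ 2^{m+1}K^{\psi_D(r)} .$$

Summing over $m$ gives the first bound on the number of regions. The second follows from $|\mathcal P|\le\prod_{i\le j}\kappa_i\le2K^{r^2/(r-1)}$.

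Finally, the expected excess error is at most $\epsilon+\delta$. Hence $(a,\psi_D(r))$ is achievable for every finite $r\in[1,a]$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Random slabs

Let $B=[0,1]^D$. Given a direction $u$, let $\tilde u(x)=\alpha\,u\cdot x+\alpha'$, with $\alpha>0$, be the rescaling that maps $B$ onto $[0,1]$. Partitioning $[0,1]$ into $k$ intervals of equal length, each containing its right endpoint, cuts $B$ into $k$ *slabs*. For a convex set $C\subseteq B$, let $w(C)$ be the length of the interval $\tilde u(C)$.

If $|C|>0$, then every slab $S$ satisfies

$$|C\cap S|\le\frac{D}{k\,w(C)}\,|C| .\tag{2}$$

Indeed, suppose the density of $\tilde u(x)$, for $x$ uniform in $C$, equals $p$ at some value. The closure of $C$ contains the two cones joining the corresponding section to points where $\tilde u$ is extremal. These cones have total probability $p\,w(C)/D$. Hence $p\le D/w(C)$, which gives (2).

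The next lemma shows that random signs on the slabs average out on all convex sets that are neither tiny nor thin. Uniformity is needed because the learner chooses its regions after seeing labels.

**Lemma 9.** *Fix $A,\eta>0$. There is a sequence $\zeta_N\to0$, depending only on $D,A,\eta$, with the following property. For any $u$ and $k$, let $f$ take independent uniform values in $\{\pm1\}$ on the $k$ slabs, and let $q:B\to[-1,1]$ be a fixed measurable function. Then*

$$\mathbb E\sup_C\frac1{|C|}\Big|\int_Cfq\Big|\le\zeta_N,$$

*where $C$ ranges over the convex subsets of $B$ with $|C|\ge N^{-A}$ and $k\,w(C)\ge N^\eta$. An empty supremum is zero.*

**Proof.** Fix $\zeta>0$. For each such $C$, take a polytope $P$ in its closure with at most $m(D,\zeta)$ vertices and $|P|\ge(1-\zeta)|C|$. Round its vertices to a grid in $B$ of mesh $1/\lceil N^{A+1}\rceil$, and let $P'$ be their convex hull.

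The sets $P$ and $P'$ are convex subsets of $B$ at Hausdorff distance at most $\sqrt D\,N^{-A-1}$. By Steiner's formula, $|P\triangle P'|=O_D(N^{-A-1})$. So $|C\triangle P'|\le2\zeta|C|$ for large $N$.

There are at most $N^{c_0}$ possible sets $P'$, where $c_0=c_0(D,A,\zeta)$. For each one that occurs, choose a *representative* among the sets $C$ producing it. If $C'$ represents $C$, then $|C\triangle C'|\le4\zeta\max\{|C|,|C'|\}$, and so

$$\Big\|\frac{1_C}{|C|}-\frac{1_{C'}}{|C'|}\Big\|_1\le\frac{2|C\triangle C'|}{\max\{|C|,|C'|\}}\le8\zeta .$$

For a representative, $|C'|^{-1}\int_{C'}fq=\sum_S\xi_S\alpha_S$, where $\xi_S$ is the sign of slab $S$ and $|\alpha_S|\le|C'\cap S|/|C'|$. By (2), $\sum_S\alpha_S^2\le DN^{-\eta}$. Massart's lemma therefore bounds the expected supremum by

$$8\zeta+\sqrt{2DN^{-\eta}\log(2N^{c_0})}.$$

Letting $N\to\infty$ and then $\zeta\to0$ proves the claim. ∎

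### C.2 Proof of Proposition 4

**Reduction to constant classifiers.** Consider a classification problem on the cube $B$ from the definition of nondegeneracy, with labels $\xi=\pm1$. Replace each label $\xi$ at $x$ by a draw $y\sim\nu_{x,\xi}$.

In the resulting problem, replacing any hypothesis other than $h_{\pm1}$ by $h_{+1}$ never increases the risk. The risk of a tree predictor using only $h_{\pm1}$ is a constant plus $\mu$ times the zero-one error of the corresponding tree with leaves $\pm1$. A learner for $(\mathcal H,\ell)$ with accuracy $\mu\epsilon$ thus yields a learner for the constant classifiers on $B$, with accuracy $\epsilon$ and the same budgets.

We may therefore assume that $\mathcal H=\{\pm1\}$, that $\ell$ is the zero-one loss and, after translating and scaling, that $B=[0,1]^D$. We identify each region with its intersection with $B$.

**Parameters.** Set

$$\pi_j=2^{-M}(8M)^{-j},\qquad v_j=\pi_1+\dots+\pi_j,\qquad\epsilon=\frac{\pi_M}{8M}.$$

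Since $v_M-v_j\le\pi_j/(8M-1)\le\pi_j/(4M)$, we have

$$v_M-v_j+2\epsilon\le\frac{\pi_j}{2M}\qquad\text{for all }j.\tag{3}$$

Let $j'\ge j$ be the largest index with $s_{j'}\le as_j$. Choose $\eta>0$ so small that the following finitely many conditions hold:

- $s_i>(a+\eta)s_j$ whenever $i>j'$;
- for all $j$ and $J\subseteq[M]$, if $\sum_{i\in J}s_i>bs_j$, then $\sum_{i\in J}s_i>(b+\eta)s_j+(D+1)\eta$.

Take the learner and the constant $c$ that achievability provides for $\epsilon$ and $\eta$. From now on, only $N\to\infty$ varies.

**The distribution.** At level $i$, cut $B$ into $k_i=\lceil N^{s_i}\rceil$ slabs in direction $u_i$, and denote the associated width by $w_i$. Let $f_i$ assign uniform signs to these slabs, independently across slabs and levels. Define

$$g_0=0,\qquad q_i=|g_{i-1}|+\pi_i,\qquad g_i=g_{i-1}+f_iq_i .\tag{4}$$

Since $q_i>|g_{i-1}|$, the sign of $g_i$ is $f_i$. Hence

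$$|g_i|=f_ig_i=|g_{i-1}|+\pi_i+f_ig_{i-1}.\tag{5}$$

By induction, $|g_i|$ and $q_i$ are at most $(2^i-1)\pi_1\le1$. The functions $q_i$ and $g_{i-1}$ depend only on the levels below $i$. In particular, (5) gives $\mathbb E|g_i(x)|=v_i$ for every $x$.

Let $x$ be uniform on $B$, and let $\mathbb E[y\mid x]=g_M(x)$. The error of a classifier $h$ is then $\frac12(1-\int hg_M)$. Let $\mathcal P_j$ and $h_j$ be the learner's partition and predictor at the end of stage $k_j$. Expectations below are over the signs, the labels and the learner's randomness.

**Step 1: the benchmark.** The function $f_j$ is a tree predictor with $k_j$ regions. By (4) and (5), $\mathbb E\int f_jg_M=\mathbb E\int f_jg_j=v_j$. Applying the learner's guarantee for each choice of signs and averaging, we obtain

$$\mathbb E\int h_jg_M\ge v_j-2\epsilon .\tag{6}$$

**Step 2: levels above $j'$ cannot be used.** We claim that

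$$\mathbb E\int h_jg_M=\mathbb E\int h_jg_{j'}+o(1).\tag{7}$$

For $a=\infty$ we have $j'=M$, and there is nothing to prove. Otherwise, fix $i>j'$ and $x\in B$, and let $S$ be the slab of level $i$ containing $x$.

Generate successive labels from independent uniform variables. Condition on these variables, on the learner's randomness, and on all signs except that of $S$. This fixes $q_i(x)$, and it fixes $g_M$ outside $S$. The runs for the two signs of $S$ coincide until the first request inside $S$. So either both runs make such a request by the end of stage $k_j$, or neither does.

If neither does, $h_j(x)$ is the same in both runs, and $h_j(x)f_i(x)q_i(x)$ has conditional mean zero. Therefore $|\mathbb E[h_j(x)f_i(x)q_i(x)]|$ is at most the probability of a request in $S$.

The integral of this probability over $x$ is the expected total volume of the level-$i$ slabs that receive a request. By (2), each slab has volume at most $D/k_i$. Thus

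$$\Big|\mathbb E\int h_jf_iq_i\Big|\le\frac{D\,c\,k_j^{a+\eta}}{k_i}=o(1),$$

by the choice of $\eta$. Summing over $i>j'$ and using (4) proves (7).

**Step 3: most regions are thin at a usable level.** Call a convex set $C$ *thin at level $i$* if $k_iw_i(C)<N^\eta$. Call a region $C\in\mathcal P_j$ *small* if $|C|<N^{-(b+\eta)s_j-\eta}$. Call it *wide* if it is not small and is thin at none of the levels $j,\dots,j'$. Let $W_j$ be the union of the wide regions of $\mathcal P_j$.

Take $A=(b+\eta)s_M+\eta$. Let $\Delta$ be the largest of the $2M$ suprema in Lemma 9 obtained with $f=f_i$ and $q\in\{q_i,g_{i-1}\}$. Applying that lemma conditionally on the levels below $i$ gives $\mathbb E\Delta\le2M\zeta_N=o(1)$.

On a wide region $C$, the predictor $h_j$ is constant. Summing (4) over $i=j,\dots,j'$ gives

$$\int_Ch_jg_{j'}\le\Big|\int_Cg_{j'}\Big|\le\int_C|g_{j-1}|+M\Delta|C| .$$

Summing (5) over the same range gives

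$$\int_C|g_{j'}|\ge\int_C|g_{j-1}|+(\pi_j-M\Delta)|C| .$$

On the other regions we use $h_jg_{j'}\le|g_{j'}|$. Adding over all regions and taking expectations, we get

$$\mathbb E\int h_jg_{j'}\le v_{j'}-\pi_j\,\mathbb E|W_j|+o(1).\tag{8}$$

Together with (3), (6) and (7), this yields

$$\mathbb E|W_j|\le\frac1{2M}+o(1).\tag{9}$$

**Step 4: following one point.** The small regions of $\mathcal P_j$ have expected total volume at most $c\,k_j^{b+\eta}N^{-(b+\eta)s_j-\eta}=o(1)$. By (9), the union over all $j$ of the small and wide regions has expected volume at most $\frac12+o(1)$. For large $N$, there are thus an outcome and a point outside this union.

Let $C_j\in\mathcal P_j$ be the region containing that point. Since splits are permanent, $C_1\supseteq\dots\supseteq C_M$. Each $C_j$ is neither small nor wide, so it is thin at some level $\phi(j)\in\{j,\dots,j'\}$. This gives (i).

Now let $J$ be as in (ii). By nesting, $C_j$ is thin at every level in $J$. Complete the functions $(\tilde u_i)_{i\in J}$ with coordinate functions to an invertible affine map of $\mathbb R^D$. The image of $C_j$ lies in a box whose sides are $w_i(C_j)$ for $i\in J$ and $1$ otherwise. For a constant $c'$ depending only on the directions, it follows that

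$$N^{-(b+\eta)s_j-\eta}\le|C_j|\le c'\prod_{i\in J}w_i(C_j)\le c'N^{D\eta-\sum_{i\in J}s_i}.$$

If $\sum_{i\in J}s_i>bs_j$, this is impossible for large $N$, by the choice of $\eta$. There are finitely many pairs $(j,J)$, so (ii) holds for all of them once $N$ is large. ∎

### C.3 From schedules to exponents

**Proof of Lemma 5.** Let $n'=n-D$ and $r=(z_n/z_D)^{1/n'}\in[1,\rho]$. Then $\prod_{m=D}^{n-1}z_{m+1}/z_m=r^{n'}$. For $0\le l\le D-2$, telescoping gives

$$\prod_{m=D}^{n-1}\frac{z_{m-l}}{z_m}=\prod_{i=1}^{l}\frac{z_{D-i}}{z_{n-i}}\ge\rho^{-D^2}r^{-ln'},$$

since $z_{D-i}\ge\rho^{-i}z_D$ and $z_{n-i}\le z_n$.

Divide the assumed inequality by $z_m$ and average over $m$. Applying the arithmetic-geometric mean inequality to each of the $D$ terms gives

$$\Gamma\ge\rho^{-D^2/n'}\psi_D(r)\ge\rho^{-D^2/n'}\beta_D(\rho).$$

Letting $n\to\infty$ completes the proof. ∎

**Proof of Theorem 6.** Theorem 3 gives the upper bound. For the lower bound, let $(a,b)$ be achievable and fix $\lambda>1$. Apply Proposition 4 with $s_j=\lambda^j$ and $u_j=(1,j,\dots,j^{D-1})$. Any $D$ of these directions are linearly independent.

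Put $\bar a=\min\{a,b\}$. By (i), and by (ii) with a single index, $s_j\le s_{\phi(j)}\le\bar as_j$. Define $t_1=\phi(1)$, and $t_{m+1}=\phi(t_m+1)$ as long as $t_m<M$. This gives $t_1<\dots<t_n=M$.

Let $z_m=s_{t_m}$. Then $z_1\le\bar a\lambda$ and $z_{m+1}\le\bar a\lambda z_m$. Hence $\lambda^M\le(\bar a\lambda)^n$, so $n\to\infty$ as $M\to\infty$.

For $j=t_m+1$, the set $\{\phi(1),\dots,\phi(j)\}$ contains $t_1,\dots,t_{m+1}$, and $s_j=\lambda z_m$. By (ii),

$$\sum_{i=0}^{D-1}z_{m+1-i}\le b\lambda z_m\qquad(D\le m<n).\tag{10}$$

Lemma 5 gives $b\lambda\ge\beta_D(\bar a\lambda)\ge\beta_D(a\lambda)$. Letting $\lambda\to1$ and using the continuity of $\beta_D$, we obtain $b\ge\beta_D(a)$. ∎

**Proof of Theorem 7.** The upper bounds follow from Theorem 3, since $\beta_D(a)\le\psi_D(1)=D$. Let $(a,b)$ be achievable. In each case we apply Proposition 4 with $s_j=\lambda^j$.

(a) Take $M=D$ and $u_j=e_j$. Since $a=1$, (i) forces $\phi(j)=j$. Then (ii), with $j=D$ and $J=[D]$, gives $b\ge\sum_{i=0}^{D-1}\lambda^{-i}$. Let $\lambda\to1$.

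(b) For $D=1$, (ii) with a single index gives $b\ge1$. For $D=2$, take $\lambda=2^{1/(M-1)}$, $u_j=e_1$ for $j<M$, and $u_M=e_2$. Let $j$ be the first index with $\phi(j)=M$, which exists because $\phi(M)=M$.

If $j=1$, then $b\ge s_M/s_1=2$. Otherwise $j-1\le\phi(j-1)<M$, and (ii) with $J=\{\phi(j-1),M\}$ gives

$$b\ge\frac{s_{j-1}+s_M}{s_j}\ge\frac1\lambda+1 .$$

Letting $M\to\infty$ yields $b\ge2$.

(c) Let $D\ge2$, $\lambda=D^{2/D}$ and $u_j=e_{1+(j\bmod D)}$. Define $t_m$ and $z_m$ as in the proof of Theorem 6.

Among the indices $t_{m+1},\dots,t_{m-D+2}$, those exceeding $t_{m+1}-D$ have distinct directions. By (ii), they contribute at most $b\lambda z_m$ to the left side of (10). Each remaining index contributes at most $\lambda^{-D}z_{m+1}\le D^{-2}b\lambda z_m$. So (10) holds with an extra factor $1+1/D$, and Lemma 5 gives

$$b\ge\frac{\beta_D(a\lambda)}{(1+1/D)\,\lambda}.$$

By (1), $\psi_D'(r)\ge1-(r-1)^{-2}$ for $r>1$. Hence $\beta_D(a\lambda)=\beta_D(a)$ for $a\ge2$, and

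$$\beta_D(a\lambda)\ge\beta_D(a)-\frac{a(\lambda-1)}{(a-1)^2}\qquad\text{for }1<a<2.$$

The claim follows because $\lambda-1=O(\log D/D)$ and $\beta_D(a)$ is bounded in $D$ for fixed $a>1$. ∎

**Proof of Proposition 8.** (a) It suffices to prove Proposition 4 in this setting. Use the same construction with $\pi_j=2^{-M}(8\Lambda M)^{-j}$ and $\epsilon=\pi_M/(8M)$.

Let $Z=\int|g_M|\in(0,1]$. Draw $x$ with density $|g_M|/Z$ and set $y=f_M(x)$. Since $f_M$ is the sign of $g_M$, the error of a classifier $h$ is now $\frac1{2Z}\int(|g_M|-hg_M)$. Multiplying the learner's guarantee by $2Z$ and averaging over the signs gives

$$v_M-\mathbb E\int h_jg_M\le\Lambda(v_M-v_j)+2\epsilon\le\frac{\pi_j}{2M}.$$

The derivation of (8) does not involve the marginal distribution, and here $j'=M$. So (9) follows, and Step 4 is unchanged.

(b) Nesting is used only in Step 4. In the outcome selected there, the restarts divide $[M]$ into at most $L+1$ intervals, on each of which the regions $C_j$ are nested. One of them, say $\{j_0,\dots,j_1\}$, has at least $M/(L+1)$ elements.

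For $j$ in this interval, (i) holds, and (ii) holds for $J\subseteq\{\phi(j_0),\dots,\phi(j)\}$. In the proof of Theorem 6, start from $t_1=\phi(j_0)$ and continue as long as $t_m<j_1$. The resulting sequence satisfies (10). Its length $n$ satisfies $\lambda^{j_1-j_0}\le(\bar a\lambda)^n$, so it still tends to infinity with $M$, and Lemma 5 applies as before. ∎
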